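# The Price of Decentralization in Learning-Augmented Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a network of agents can follow the better of a machine learning (ML) policy and an expert policy when information spreads at finite speed. Agents pay arbitrary node costs, metric switching costs, and Lipschitz interaction costs. A central controller can stay within a constant factor of both policies. We show that a network cannot, and we determine the loss. Suppose there are $n$ agents with unit coupling strength, $r\ge\log^3 n$ communication rounds per step, and a factor $R\ge\log^2 n$ is allowed against the expert. Then the best factor against the ML policy is
$$\Theta\left(1+\frac{\log n}{\log r\cdot\log R}\right).$$
The lower bound holds for every randomized algorithm, already on a chain with convex costs. The matching algorithm, HiPool, works on every graph, needs no convexity, and has no additive term. Even with one round per step, it is within $O(\log^3 n)$ of both policies.

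## 1 Introduction

This paper concerns online optimization by a network of agents. Each agent pays a node cost for its action, a temporal cost for changing it, and a spatial cost that depends on its neighbors' actions. It is advised by an untrusted ML policy and by a trusted expert. The network should do nearly as well as whichever policy turns out to be cheaper.

For a single decision maker with a metric temporal cost, this task is well understood. Any two policies can be combined at a constant-factor loss against both [4, 6], and one of the two factors can be brought close to 1 [9]. These combination theorems are a standard way of making ML advice robust. They compare the cumulative costs of the two policies, which no agent in a network knows.

Li, Yang, Wierman and Ren [1] introduced the decentralized version of the task. For smooth convex costs, their algorithm LADO stays within $1+\lambda$ of the expert, but its bound against the ML policy has an error that accumulates over time. They identify delayed information about neighbors as the main difficulty and note that the optimal robustness-consistency tradeoff is open. However, the impossibility result they invoke already holds for one agent, because it comes from the smooth temporal cost [10]. This leaves a basic question: *does decentralization itself limit learning augmentation, and by how much?*

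**Contributions.** We answer this question for metric temporal costs. Here a central controller loses only a constant factor, so any larger loss is due to decentralization. Let $c$ and $R$ be the factors against the ML policy and the expert. Let $r$ be the number of communication rounds per step, and $\ell\le1$ the strength of the spatial coupling.

First, every decentralized algorithm on a chain satisfies
$$c\cdot\log(2R)\cdot\log\big(2(r/\ell)\log n\big)=\Omega(\log n)$$
(Theorem 3.1). Hence the constant-factor combination theorems fail in networks unless $r/\ell$ is polynomial in $n$.

Second, we give an algorithm for arbitrary graphs, metric spaces and node costs (Theorem 5.1). It matches the lower bound up to an absolute constant whenever $r/\ell\ge\log^3 n$ and $R\ge\log^2 n$ (Theorem 5.2).

Third, we price the requirement studied in [1]. With weak coupling and $r/\ell=\log^3 n$, staying within $1+\lambda$ of the expert costs a factor $n^{\Theta(1/\log\log n)}$ against the ML policy (Corollary 5.3).

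## 2 Problem Formulation

The agents are the $n\ge2$ vertices of a connected graph $(\mathcal V,\mathcal E)$. Agent $v$ acts in a metric space $(\mathcal X_v,d_v)$, starting from $x_0^v$. At steps $t=1,\dots,T$ it chooses $x_t^v$. The global cost is the sum of three kinds of terms.

- **Node cost** $f_t^v(x_t^v)$, where $f_t^v:\mathcal X_v\to[0,\infty)$ is arbitrary.
- **Temporal cost** $d_v(x_t^v,x_{t-1}^v)$.
- **Spatial cost** $s_t^{uv}(x_t^u,x_t^v)\ge0$, for each edge $uv$.

**Assumption 2.1.** Each $s_t^{uv}$ is $\ell_{uv}$-Lipschitz in each argument, and $\sum_u\ell_{uv}\le\ell$ for every $v$, where $0<\ell\le1$.

If $\ell>1$, we can multiply all metrics by $\ell$, so our upper bounds still hold with an extra factor $\ell$. The three-part cost follows [1, 2], but our assumptions neither contain nor are contained in their smoothness assumptions. We write $\log$ for the base-2 logarithm.

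### 2.1 Local Information Availability

The ML policy $\tilde\pi$ and the expert $\pi^\dagger$ each run from $x_0$ as if alone, producing actions $\tilde x_t^v$ and $x_t^{v,\dagger}$. At the start of step $t$, agent $v$ observes these two actions, its node cost $f_t^v$, and the previous spatial costs $s_{t-1}^{uv}$ on its edges.

Between steps there are $r\ge1$ rounds of unrestricted messages between neighbors. Thus $x_t^v$ may depend on what $u$ observed at step $t'$ exactly when
$$\operatorname{dist}(u,v)\le r(t-t').\tag{1}$$
The case $r=1$ has the one-step delay of [1]. The agents know the graph and the $\ell_{uv}$, and share a random seed. They do not know $T$. The instance, including both advice sequences, is independent of the seed.

### 2.2 Performance Metrics

We use the terminology of [8].

**Definition 2.2.** For $c,R\ge1$, an algorithm is *$(c,R)$-bicompetitive* if on every instance
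$$\mathbb E[cost]\le\min\{c\cdot cost(\tilde\pi),\ R\cdot cost(\pi^\dagger)\}.$$
We call $c$ its consistency and $R$ its robustness.

The $\lambda$-competitiveness of [1] corresponds to $R=1+\lambda$.

### 2.3 Application Examples

**Server provisioning.** Each data center chooses its number of active servers and pays linearly for switching them [18]. A spatial cost $|e_t^ux^u-e_t^vx^v|$, with bounded coefficients, penalizes unequal environmental footprints. This is the absolute-value form of an example in [1].

**Channel selection.** Each transmitter chooses a channel and pays 1 to retune. Any interference cost with values in $[0,\ell_{uv}]$ is $\ell_{uv}$-Lipschitz for this metric.

## 3 Limits of Decentralized Combination

**Theorem 3.1 (Lower bound).** *Consider a chain of $n$ agents with real actions, spatial costs of the form $\frac\ell2|x^u-x^v|$ or $0$, and node costs of the form $|x-1|$ or $0$. Every $(c,R)$-bicompetitive algorithm satisfies*
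$$c\cdot\log(2R)\cdot\log\big(2(r/\ell)\log n\big)=\Omega(\log n),$$
*with an absolute implied constant.*

The proof is in Appendix A. The ML policy sits at 1, the expert sits at 0, and the adversary repeatedly penalizes agents for being away from 1.

When a region is penalized, its agents cannot tell whether the same is happening everywhere, so consistency forces them toward 1. The adversary in fact penalizes only a random half of the regions. Spatial costs then force neighboring regions to agree again, and this extra movement costs the expert nothing. The whole maneuver is now used as a single penalty at a larger scale. Each scale multiplies the ratio against the expert by $1+\Omega(1/c)$.

The theorem also holds when consistency is required only for offline-optimal advice and robustness is measured against the offline optimum.

## 4 HiPool: Hierarchically Combining ML Advice and Expert Advice

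Each agent accumulates *credit* when the expert pays, and follows the ML policy when its credit is large enough relative to all the costs it has seen. Clusters of agents pool their credit at random times, with larger clusters pooling less often.

HiPool has one input parameter, $\varepsilon\ge\max\{\ell,1/n\}$. Set
$$\eta=\min\{1,\varepsilon\},\qquad \zeta=\frac{\ell\log^2n}{\eta^2r},\qquad m=\max\{2,\eta/\zeta\},$$
$$K=6+\left\lceil\frac{4\log n}{\log m}\right\rceil,\qquad L=\max\{1,K/\varepsilon\}.\tag{2}$$
Level $j\in\{1,\dots,K\}$ has *rate* $\nu_j=m^{1-j}$ and *delay* $\tau_j=\eta/(2K\nu_j)$.

### 4.1 Clusters and Spatial Cost Decomposition

We use the following form of the Fakcharoenphol–Rao–Talwar theorem. Diameters refer to distances in the whole graph.

**Fact 4.1 ([11]).** *There is a random sequence of partitions $\mathcal F_0,\mathcal F_1,\dots$ of $\mathcal V$, each refining the next, with the following properties. Clusters of $\mathcal F_i$ have diameter less than $2^i$, and $\mathcal F_i=\{\mathcal V\}$ when $2^i\ge n$. For each edge $uv$, the first index $i(u,v)$ at which $u$ and $v$ share a cluster satisfies $\mathbb E\,2^{i(u,v)}=O(\log n)$.*

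Let $\mathcal P_j=\mathcal F_i$ for the largest $i$ with $2^i\le\max\{1,r\tau_j\}$. Its clusters have diameter at most $r\tau_j$. Clusters of different levels are treated as distinct even if they are equal as sets. Let $j(u,v)\ge1$ be the first level at which $u$ and $v$ share a cluster. An agent on a cluster boundary may disagree with a neighbor for a long time, so we give it extra weight:
$$\kappa_v=1+2\ell+\sum_{u:\,uv\in\mathcal E,\ j(u,v)\ge2}\frac{\ell_{uv}}{\eta\,\nu_{j(u,v)}}.$$

Let $w_t^v=d_v(\tilde x_t^v,x_t^{v,\dagger})$. At step $t$, each edge is *owned* by its endpoint with larger $w_t$, with ties broken in a fixed order. The weighted local cost of the ML policy is
$$a_t^v=\kappa_v\Big(f_t^v(\tilde x_t^v)+d_v(\tilde x_t^v,\tilde x_{t-1}^v)+\sum_{uv\text{ owned by }v\text{ at }t-1}s_{t-1}^{uv}(\tilde x_{t-1}^u,\tilde x_{t-1}^v)\Big),$$
where $s_0^{uv}=0$. Define $b_t^v$ in the same way for the expert. Agent $v$ knows both numbers at step $t$.

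### 4.2 Pooling Credit

We first ignore delays. A *schedule* is a locally finite set of *syncs* $(\sigma,j)$, with distinct non-integer times $\sigma>0$ and levels $j\in\{1,\dots,K\}$. Put $G_i=(1+L/K)^i$, so that $G_K\le e^L$.

Each agent holds a *mass* $M^v$ and a *credit* $Q^v$, both initially zero. Its *ratio* is $q^v=Q^v/M^v$, with $0/0=0$. The *run* of a schedule performs the following operations in time order.

- **Arrival at step $t$.** Add $a_t^v+b_t^v$ to $M^v$, and add $b_t^v$ to $Q^v$.
- **Sync $(\sigma,j)$.** For $i=1,\dots,j$ in turn, *pool* each $C\in\mathcal P_i$ as follows. Let $\beta$ be the sum of the $b_t^v$ that arrived in $C$ since $C$ was last pooled, or since time 0. Add a *bonus* $(G_i-G_{i-1})\beta$ to the total credit of $C$. Redistribute that total in proportion to mass.

Let $\delta=e^{-2L}$. An agent with ratio $q$ follows the ML policy with probability
$$\varphi(q)=\begin{cases}0,&q\le\delta,\\ 2+(\ln q)/L,&\delta<q<e^{-L},\\ 1,&q\ge e^{-L}.\end{cases}$$
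Without the bonus, evidence against the expert would be diluted at every level, and agents would pay to retreat $K$ times. The bonus offsets this at a total price of $G_K$ in robustness.

### 4.3 Algorithm Design

A sync is used only after its delay has passed. For a schedule $\Pi$, write
$$\Pi[s]=\{(\sigma,j)\in\Pi:\ \sigma+\tau_j\le s\}.$$

> **Algorithm 1: HiPool for agent $v$.**
>
> From the shared seed, draw independently the partitions, a uniform $\xi\in(0,1)$, and a schedule $\Pi$ whose level-$j$ syncs form independent Poisson processes of rates $\nu_j$.
>
> At each step $t$:
> 1. Compute the ratio $q^v$ at time $t$ in the run of $\Pi[t]$, and set $p_t^v=\varphi(q^v)$.
> 2. Play $\tilde x_t^v$ if $\xi<p_t^v$, and play $x_t^{v,\dagger}$ otherwise.

Lemma B.1 shows that line 1 uses only information allowed by (1).

## 5 Performance Bounds for HiPool

### 5.1 Robustness and Consistency

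**Theorem 5.1 (Upper bound).** *On every network and for every $\varepsilon\ge\max\{\ell,1/n\}$, HiPool is $(c,R)$-bicompetitive with*
$$c=(1+O(\varepsilon))(1+O(\zeta)),\qquad R=O\big((1+\zeta)\,K\,e^{6K/\varepsilon}\big).$$
*The implied constants are absolute.*

The proof is in Appendix B. The bounds do not depend on the horizon, the metric spaces, the size of the costs, or the distance between the two policies.

Randomness is unnecessary when actions lie in convex subsets of normed spaces and all costs are convex. Each agent can then play its expected action, and Jensen's inequality preserves both bounds.

A condition like $\varepsilon\ge\ell$ is necessary. Take two agents starting at 0, with the ML policy at 1 and the expert at 0, and no node costs at step 1. Finite robustness forces both agents to stay at 0. Now reveal $s_1=\ell(|x^u-1|+|x^v-1|)$, followed by node costs $|x-1|$. This gives $c\ge1+\ell$.

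### 5.2 The Optimal Tradeoff

Let $c^*(n,r,\ell,R)$ be the infimum of those $c$ for which every $n$-agent network satisfying Assumption 2.1 has a $(c,R)$-bicompetitive algorithm.

**Theorem 5.2 (Optimal tradeoff).** *For all sufficiently large $n$, all $r/\ell\ge\log^3n$ and all $R\ge\log^2n$,*
$$c^*(n,r,\ell,R)=\Theta\left(1+\frac{\log n}{\log(r/\ell)\cdot\log R}\right),$$
*with absolute implied constants.*

*Proof.* The lower bound follows from Theorem 3.1, since $\log(2(r/\ell)\log n)=O(\log(r/\ell))$.

For the upper bound take $\varepsilon\ge1$, so that $\eta=1$ and $K$ does not depend on $\varepsilon$. Then $\zeta\le1$ and $m\ge(r/\ell)^{1/3}$, so $K=O(1+\log n/\log(r/\ell))=o(\log n)$. Choose $\varepsilon=\max\{1,12K/\ln R\}$. Theorem 5.1 gives robustness $O(K)\sqrt R\le R$ and consistency $O(\varepsilon)$. ∎

**Corollary 5.3.** *The following hold in the worst case over networks, as $n\to\infty$.*

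1. *Constant $c$ and constant $R$ are simultaneously achievable if and only if $r/\ell\ge n^{\Omega(1)}$.*
2. *Fix $\lambda>0$. Let $\ell$ be sufficiently small in terms of $\lambda$, and let $\log^3n\le r/\ell\le n^{o(1)}$. Subject to $R=1+\lambda$, the best consistency is $n^{\Theta(1/\log(r/\ell))}$, with constants depending on $\lambda$.*
3. *For $r=\ell=1$, the best value of $\max\{c,R\}$ is $\Omega(\log n/(\log\log n)^2)$ and $O(\log^3n)$.*

*Proof.* The lower bounds follow from Theorem 3.1, with the roles of the two policies exchanged in part 2. For the upper bounds, apply Theorem 5.1 with $\varepsilon=1$ in part 1 and $\varepsilon=\log n$ in part 3. In part 2, exchange the policies and take $\varepsilon$ to be a small constant depending on $\lambda$. Then $\zeta\to0$ and $K=O(\log n/\log(r/\ell))$. ∎

**Impact of network topologies.** The lower bound uses a chain, while the upper bound holds on every graph. In the range of Theorem 5.2, no topology is therefore harder than the chain by more than a constant factor. Degrees matter only through the total coupling strength $\ell$.

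## 6 Related Work

**Decentralized online optimization.** Lin et al. [2] and Bhuyan et al. [3] obtain competitive ratios independent of $n$ for strongly convex node costs, without untrusted advice. The closest work is LADO [1], whose question and delayed feedback model are our starting point. To our knowledge, no earlier result separates centralized from decentralized robustness-consistency tradeoffs by a factor that grows with the network.

**Learning-augmented algorithms.** Combining online algorithms goes back to Fiat, Rabani and Ravid [4] and Blum and Burch [5]. Antoniadis et al. [6, 7] apply it to predictions in metrical task systems. Christianson, Handina and Wierman [8] treat convex function chasing, and Rutten et al. [10] treat polyhedral costs. Christianson, Shen and Wierman [9] show that consistency $1+\varepsilon$ costs robustness $2^{\Theta(1/\varepsilon)}$ for general metrical task systems. Theorem 5.1 has this form with the exponent multiplied by $K$, and our logarithmic rule $\varphi$ is in the spirit of randomized centralized combiners.

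**Multiscale methods in distributed computing.** Cluster hierarchies are classical in distributed online algorithms [14]. Lower bounds of order $\log n/\log\log n$ are known for mobile user tracking [15], where communication is the cost, and for gradient clock synchronization [16]. We borrow the random hierarchy from [11] and shared-threshold rounding from [12]. Tracking a ratio of two redistributed quantities resembles push-sum [13], and the random thinning in our lower bound resembles Mandelbrot's fractal percolation.

## 7 Concluding Remarks

We have shown that decentralization has an unavoidable price for learning augmentation, and determined it up to a constant for $r/\ell\ge\log^3n$ and $R\ge\log^2n$. Some questions remain. For $r=\ell=1$, our bounds differ by a polylogarithmic factor. For consistency $1+\varepsilon$ with $\varepsilon\to0$, we do not claim that the joint dependence on $\varepsilon$ and $n$ is optimal. We have also not optimized message sizes.

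## References

[1] P. Li, J. Yang, A. Wierman, S. Ren. Learning-augmented decentralized online convex optimization in networks. arXiv:2306.10158.

[2] Y. Lin, J. Gan, G. Qu, Y. Kanoria, A. Wierman. Decentralized online convex optimization in networked systems. ICML, 2022.

[3] N. Bhuyan, D. Mukherjee, A. Wierman. Optimal decentralized smoothed online convex optimization. arXiv:2411.08355.

[4] A. Fiat, Y. Rabani, Y. Ravid. Competitive $k$-server algorithms. JCSS, 1994.

[5] A. Blum, C. Burch. On-line learning and the metrical task system problem. Machine Learning, 2000.

[6] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. ICML, 2020.

[7] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Mixing predictions for online metric algorithms. ICML, 2023.

[8] N. Christianson, T. Handina, A. Wierman. Chasing convex bodies and functions with black-box advice. COLT, 2022.

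[9] N. Christianson, J. Shen, A. Wierman. Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems. AISTATS, 2023.

[10] D. Rutten, N. Christianson, D. Mukherjee, A. Wierman. Smoothed online optimization with unreliable predictions. POMACS, 2023.

[11] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. JCSS, 2004.

[12] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.

[13] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. FOCS, 2003.

[14] B. Awerbuch, D. Peleg. Online tracking of mobile users. JACM, 1995.

[15] N. Alon, G. Kalai, M. Ricklin, L. Stockmeyer. Lower bounds on the competitive ratio for mobile user tracking and distributed job scheduling. Theoretical Computer Science, 1994.

[16] R. Fan, N. Lynch. Gradient clock synchronization. Distributed Computing, 2006.

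[17] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[18] M. Lin, A. Wierman, L. Andrew, E. Thereska. Dynamic right-sizing for power-proportional data centers. INFOCOM, 2011.

## Appendix A: Proof of Theorem 3.1

In this appendix $K$ is a free parameter.

**Proposition A.1.** *Let $K\ge1$ be an integer, $N=2^{18}K^5\lceil r/\ell\rceil$, and $n\ge N^{K+1}$. If an algorithm on the chain is $(c,R)$-bicompetitive with $c\le K$, then $R\ge\frac12\left(1+\frac1{16c}\right)^K$.*

### A.1 The Construction

Give all agents beyond the first $N^{K+1}$ zero node costs, zero spatial costs and advice 0. We may then assume that $n=N^{K+1}$.

All agents start at 0, the ML advice is always 1, and the expert advice is always 0. Spatial costs are $\frac\ell2|x^u-x^v|$. An agent is *hit* at a step if its node cost is $|x-1|$. Otherwise its node cost is 0. Thus $cost(\tilde\pi)=n$, and $cost(\pi^\dagger)$ is the number of hits.

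Write the agents $0,\dots,n-1$ in base $N$, with digits numbered $0,\dots,K$ from the least significant. A *level-$j$ block* consists of the $N^{j+1}$ agents that agree on all digits above $j$. An agent is *interior* if each of its digits $0,\dots,K-1$ lies in $[\frac N{4K},N-\frac N{4K})$. We use three properties.

- There are $n(1-\frac1{2K})^K\ge n/2$ interior agents.
- For $1\le j\le K$, an interior agent is at distance more than $N^j/(4K)$ from every agent outside its level-$(j-1)$ block.
- For $1\le j\le K$, exchanging the values $2i$ and $2i+1$ of digit $j$ pairs up the interior agents, because $N/(4K)$ is even. Partners are at distance $N^j$ and lie in different level-$(j-1)$ blocks.

We build a random instance from nested time intervals called *episodes*. An episode is *open* while it is being built. *Closing* a level-$j$ episode assigns it an independent fair coin in $\{0,1\}$ for each level-$j$ block.

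Some steps are *attack steps*. At an attack step, an interior agent is hit if and only if its block has coin 1 in every closed episode containing that step. There are no other hits. An open episode therefore behaves as if all its coins were 1.

At each stage of the construction, this rule defines a random instance of finite length. Run the algorithm on it, average over interior agents, and take expectations over the coins and the seed. Let $\bar x$ be the resulting mean of the latest action, $\bar g$ that of the accumulated node and temporal cost, and $\bar h$ that of the number of hits.

Consistency bounds the expected global cost by $cn$, so $\bar g\le2c$ at every stage. Define
$$\Psi=\bar x-\frac{\bar g}{8c},\qquad\theta_j=\frac14-\frac j{8K}.$$
Then $\bar x\le\Psi+\frac14$.

> **Episode$(j)$.** While $\Psi<\theta_j$:
> - if $j=0$, append an attack step;
> - if $j\ge1$, run Episode$(j-1)$, close it, and append a *pause* with no hits, of the length specified below.

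All decisions depend only on expectations. The episode lengths are therefore deterministic, and the instance is independent of the seed.

### A.2 The Induction

**Lemma A.2.** *Suppose Episode$(j)$ is called with $\Psi<\theta_j$. It ends within $N^{j+1}/(4Kr)$ steps. Its increments, measured before it is closed, satisfy*
$$\Delta\bar g\ge\tfrac12\left(1+\tfrac1{16c}\right)^j\Delta\bar h,\qquad\Delta\bar h>0.$$

*Proof.* Let $j=0$. Before each attack step, $\Psi<\frac14$, so $\bar x<\frac12$. All episodes containing this step are open, so every interior agent is hit. It pays $|x_t-x_{t-1}|+|x_t-1|\ge1-x_{t-1}$. Hence $\bar g$ rises by at least $\frac12$ and $\bar h$ rises by 1. There are at most $4c\le N/(4Kr)$ such steps.

Let $j\ge1$, and consider one iteration of the loop. Let $\bar x_*$ be the mean action at its start. Let $\Delta g$ and $\Delta h$ be the increments of the child episode while it is open, and let $\bar x_1$ be the mean action at its end. The child starts with $\Psi<\theta_j$ and ends with $\Psi\ge\theta_{j-1}$. Therefore
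$$\bar x_1-\bar x_*\ge\frac{\Delta g}{8c}+\frac1{8K}.\tag{3}$$

*Cost during the child.* Close the child, and fix the seed and all other coins. By induction the child lasts at most $N^j/(4Kr)$ steps. By (1), an interior agent whose block has coin $i$ behaves throughout the child exactly as if every block had coin $i$. Let $y_i^v$ be its action at the end of the child in that case.

The mean of $y_1^v$ is $\bar x_1$. Call the mean of $y_0^v$ $\bar x_0$. The closed child contributes $\Delta h/2$ to $\bar h$. Counting only movement when the coin is 0, it contributes at least
$$\tfrac12\Delta g+\tfrac12|\bar x_0-\bar x_*|\tag{4}$$
to $\bar g$.

*Cost during the pause.* Let $v,v'$ be partners for digit $j$, with coins $i,i'$. At the end of the child,
$$\mathbb E|x^v-x^{v'}|\ge\mathbb E\big[(i-i')(y_i^v-y_{i'}^{v'})\big]=\tfrac14\mathbb E\big[y_1^v-y_0^v+y_1^{v'}-y_0^{v'}\big].$$
So the mean difference between partners is at least $(\bar x_1-\bar x_0)/2$.

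Consider appending $P=\lceil256K^2N^j/\ell\rceil$ steps without hits. Their expected spatial cost is at most $cn$. At one of them, therefore,
$$\mathbb E\sum_v|x^{v+1}-x^v|\le\frac{2cn}{\ell P}.$$
End the pause at that step. Each edge lies between at most $N^j$ pairs of partners, and there are at least $n/4$ pairs. The mean difference between partners is now at most $8cN^j/(\ell P)\le1/(32K)$. By the triangle inequality, the mean movement of an interior agent during the pause is at least
$$\tfrac14(\bar x_1-\bar x_0)-\tfrac1{64K}.\tag{5}$$

Add (4) and (5), and apply (3). The iteration raises $\bar g$ by at least
$$\tfrac12\Delta g+\tfrac14(\bar x_1-\bar x_*)-\tfrac1{64K}\ \ge\ \left(1+\tfrac1{16c}\right)\tfrac{\Delta g}2+\tfrac1{64K},$$
and raises $\bar h$ by $\Delta h/2$. The inductive bound on $\Delta g/\Delta h$, summed over the iterations, gives the claimed inequality.

Since $\bar g\le2c\le2K$, there are at most $128K^2$ iterations. Each takes at most $N^j/(4Kr)+P\le258K^2N^j/\ell$ steps. The total is at most $2^{16}K^4N^j/\ell\le N^{j+1}/(4Kr)$. ∎

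**Proof of Proposition A.1.** Initially $\Psi=0<\theta_K$. Run Episode$(K)$ and leave it open. Only interior agents are hit, so robustness gives $\bar g\le R\bar h$. Apply Lemma A.2. ∎

**Proof of Theorem 3.1.** Put $\Lambda=\log(2^{19}(r/\ell)\log^5n)$, which is $O(\log(2(r/\ell)\log n))$. If $\log n<2\Lambda$, the claim follows from $c\log(2R)\ge1$.

Otherwise take $K=\lfloor\log n/\Lambda\rfloor-1\ge\log n/(3\Lambda)$. Then $N\le2^\Lambda$, so $N^{K+1}\le n$. If $c>K$, we are done. If $c\le K$, Proposition A.1 gives $\ln(2R)\ge K\ln(1+\frac1{16c})\ge K/(17c)$. ∎

For the version stated against the offline optimum, note that consistency was used only to bound the expected cost by $cn$. Appending a step that hits every agent makes the ML advice offline optimal and leaves earlier actions unchanged, so that bound still holds. Robustness against the optimum implies robustness against the expert.

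## Appendix B: Proof of Theorem 5.1

For the analysis, append a step $T+1$ with zero node and spatial costs at which both policies stay put. There are no later arrivals. Let $A=\sum_{t,v}a_t^v$ and $B=\sum_{t,v}b_t^v$. We repeatedly use $1/L\le K/L\le\varepsilon$ and $\ell\le\eta\le\varepsilon$.

### B.1 Locality and Rounding

**Lemma B.1.** *We have $\mathcal P_K=\{\mathcal V\}$, and HiPool respects (1). Moreover,*
$$\mathbb EA\le(1+O(\eta+\zeta))\,cost(\tilde\pi),\qquad\mathbb EB\le(1+O(\eta+\zeta))\,cost(\pi^\dagger).$$

*Proof.* By (2), $m^{K/2-3}\ge n^2$. Hence $m^{K-1}\ge4n^22^{K/2}\ge4Kn^2$. Since $\eta\ge1/n$, we get $r\tau_K\ge2n$, and so $\mathcal P_K=\{\mathcal V\}$.

The partitions are nested. In the run of $\Pi[t]$, an arrival at $u\ne v$ at step $t'$ can therefore affect $v$ only if some $(\sigma,j)\in\Pi[t]$ has $\sigma>t'$ and $j\ge j(u,v)$. In that case $\operatorname{dist}(u,v)\le r\tau_j\le r(t-\sigma)<r(t-t')$.

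If an edge has $j=j(u,v)\ge2$, then $2^{i(u,v)}>r\tau_{j-1}=r\eta/(2Km\nu_j)$. Fact 4.1 and $K=O(\log n)$ give
$$\mathbb E\kappa_v\le1+2\ell+O\left(\frac{\ell Km\log n}{\eta^2r}\right)=1+2\ell+O(m\zeta)=1+O(\eta+\zeta).$$
The unweighted local costs do not depend on the partitions, and they sum to the costs of the two policies. ∎

From now on, fix the partitions. Let $M_t^v$ be the mass after the arrival at step $t$. It does not depend on the schedule. The triangle inequality gives $M_t^v\ge\kappa_vw_t^v$.

A *trajectory* is a right-continuous step function $p:[0,T+2]\to[0,1]^{\mathcal V}$. Define
$$H_a=\sum_{t,v}a_t^vp^v(t),\qquad H_b=\sum_{t,v}b_t^v(1-p^v(t)).$$
Let $\mathrm{Up}$ and $\mathrm{Down}$ be the total upward and downward jumps of the coordinates of $p$, each weighted by the agent's mass just before the jump. Put
$$J=H_a+H_b+\mathrm{Up}+\mathrm{Down},\qquad S_j(t)=\sum_{C\in\mathcal P_j}\min_z\sum_{v\in C}M_t^v|p^v(t)-z|.$$

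**Lemma B.2.** *Fix a trajectory, and let agent $v$ follow the ML policy at step $t$ exactly when $\xi<p^v(t)$. Then*
$$\mathbb E_\xi[cost]\le J+\eta\sum_{t\le T}\sum_j\nu_jS_j(t),\tag{6}$$
$$J\le\min\{A+2(H_b+\mathrm{Down}),\ B+2(H_a+\mathrm{Up})\}.\tag{7}$$

*Proof.* Fix $\xi$, and compare the costs of agent $v$ with those of the policy it follows at step $t$. The node costs are equal. The temporal cost is larger by at most $w_{t-1}^v$, and only if $v$ switches policy at $t$.

Now take an edge $uv$ owned by $v$ at step $t-1$. Replacing the action of $u$ by that of the policy $v$ followed at $t-1$ changes the spatial cost by at most $\ell_{uv}w_{t-1}^u$, and only if they disagreed. Replacing that policy at both ends by the one $v$ follows at $t$ changes it by at most $2\ell_{uv}w_{t-1}^v$, and only if $v$ switches.

A switch has probability $|p^v(t)-p^v(t-1)|$ and costs at most $(1+2\ell)w_{t-1}^v\le M_{t-1}^v$. Since $\kappa_v\ge1$,
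$$\mathbb E_\xi[cost]\le J+\sum_{t\le T}\sum_{uv}\ell_{uv}\min\{w_t^u,w_t^v\}\,|p^u(t)-p^v(t)|.$$
For an edge with $j(u,v)=j$, let $z$ be the minimizer for its level-$j$ cluster. Its term is at most $\ell_{uv}(w_t^u|p^u(t)-z|+w_t^v|p^v(t)-z|)$. Also $\sum_{u:\,j(u,v)=j}\ell_{uv}\le\eta\nu_j\kappa_v$. This holds for $j\ge2$ by the definition of $\kappa_v$, and for $j=1$ because $\ell\le\eta$. This proves (6).

The nonnegative quantity $\sum_vM^v(1-p^v)$ starts at zero. Its total change is $\mathrm{Down}-\mathrm{Up}+(A-H_a)+H_b$. Thus $H_a+\mathrm{Up}\le A+H_b+\mathrm{Down}$. The same argument with $\sum_vM^vp^v$ gives $H_b+\mathrm{Down}\le B+H_a+\mathrm{Up}$. Together these prove (7). ∎

### B.2 Bounds for a Fixed Schedule

The run of a schedule defines the trajectory $p^v=\varphi(q^v)$. Wherever $\varphi$ is differentiable,
$$0\le\varphi'(q)\le\frac1{L\max\{q,\delta\}}.\tag{8}$$

Suppose $(a,b)$ arrives at an agent with mass $M>0$ and ratio $q$. The new ratio lies between $\min\{q,1\}\frac M{M+a}$ and $q+\frac bM$. By (8) and $M\ln(1+a/M)\le a$,
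$$\text{an arrival adds at most }a/L\text{ to Down and at most }b/\delta\text{ to Up}.\tag{9}$$

Next consider a pool of $C\in\mathcal P_j$. Let $M_0$ and $q_0$ be the mass and common ratio of $C$ after the previous sync of level at least $j$ was completed. Both are zero if there was none. Agents of zero mass carry no weight and are ignored.

Let $\alpha$ and $\beta$ be the sums of the $a_t^v$ and $b_t^v$ that have arrived in $C$ since then. When the pool ends, each of these $b_t^v$ has earned exactly one bonus at each level up to $j$. The new common ratio $\bar q$ therefore satisfies
$$\bar q\,(M_0+\alpha+\beta)=q_0M_0+G_j\beta.\tag{10}$$
By induction over pools, $\bar q\le e^L$. Associate with the pool the numbers
$$Y=\frac{\mathbf 1[\bar q<1]}L\left(\alpha+\frac{G_{j-1}\beta}{\max\{\bar q,\delta\}}\right),\qquad Z=e^{3L}\big(\beta+\alpha\,\mathbf 1[\bar q>\delta/2]\big).$$

**Lemma B.3.** *In the run of any schedule,*
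$$H_b\le A/L,\qquad H_a\le e^{3L}B,\qquad\sum_{\text{pools}}Y\le4\varepsilon A,\qquad\sum_{\text{pools}}Z\le3Ke^{6L}B.$$

*Proof.* Each potential below is nonnegative and starts at zero. The total credit created is at most $G_KB\le e^LB$.

*Bound on $H_b$.* Let $\theta=e^{-L}$ and use $\sum_v(\theta M^v-Q^v)_+$. Pools do not increase it. An arrival increases it by at most $\theta a-(1-\theta)b\,\mathbf 1[q<\theta]$, where $q$ is the new ratio. Hence $H_b\le A/(e^L-1)\le A/L$.

*Bound on $H_a$.* Use $\sum_v(Q^v-\delta M^v)_+$. A pool increases it by at most its bonus. An arrival increases it by at most $b-\delta a\,\mathbf 1[q>\delta]$. Hence $\delta H_a\le e^LB$.

*Bound on $\sum Z$.* Fix $j$, and use $\sum_{C\in\mathcal P_j}(Q(C)-\frac\delta2M(C))_+$, where $Q(C)$ and $M(C)$ are totals over $C$. By (10), the term of $C$ just after it is pooled exceeds its value after the previous sync of level at least $j$ by at most
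$$G_j\beta-\tfrac\delta2\alpha\,\mathbf 1[\bar q>\delta/2].$$
Higher pools increase the potential by at most their bonuses. The amounts $G_j\beta$ and these bonuses together total at most $e^LB$. So the level-$j$ pools satisfy $\sum\alpha\,\mathbf 1[\bar q>\delta/2]\le2e^{3L}B$. They also satisfy $\sum\beta\le B$. Summing over $j$ gives the bound.

*Bound on $\sum Y$.* Use $\sum_vM^v\psi(q^v)$, where
$$\psi(q)=\int_q^\infty\frac{\mathbf 1[z<1]}{\max\{z,\delta\}}\,dz.$$
This function is convex and nonincreasing, with $\psi(0)=1+2L\le3L$ and $\psi(1)=0$. By convexity, an arrival increases the potential by at most $a\psi(0)+b\psi(1)\le3La$.

View a pool as first averaging the credit and then adding its bonus $(L/K)G_{j-1}\beta$. Averaging does not increase the potential. The bonus decreases it by at least
$$\frac LK\cdot\frac{G_{j-1}\beta\,\mathbf 1[\bar q<1]}{\max\{\bar q,\delta\}}.$$
The second factor therefore sums to at most $3KA$ over all pools. Also $\sum\alpha\le KA$. Thus $\sum Y\le4KA/L\le4\varepsilon A$. ∎

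The next lemma bounds the effect of learning about a sync late.

**Lemma B.4.** *Suppose a schedule contains $(\sigma,j)$ and no sync of level at least $j$ in $(\sigma,s]$, where $s\ge\sigma$. Let $p$ and $p'$ be the probabilities at time $s$ in the runs with and without $(\sigma,j)$. For $C\in\mathcal P_j$, let $Y,Z$ belong to its pool at $\sigma$, and let $a^\circ,b^\circ$ be the arrivals in $C$ during $(\sigma,s]$. With masses taken at time $s$,*
$$\sum_{v\in C}M^v(p'^v-p^v)_+\le2Y+2a^\circ,\qquad\sum_{v\in C}M^v(p^v-p'^v)_+\le Z+2e^{3L}b^\circ.$$

*Proof.* Redistribution in proportion to mass is a linear map. It preserves nonnegativity and sums, and it fixes the current mass vector. We can therefore carry any portion of mass or credit forward through the later pools. Split each bonus among the arrivals that generated it.

After $\sigma$, the two runs apply the same maps, and none moves anything into or out of $C$. Carry the following portions forward to time $s$. Each is the same in both runs.

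- $O^v$ comes from the mass present at $\sigma$, so $\sum_CO^v=M_0+\alpha+\beta$.
- $U^v$ comes from the $a$-arrivals after $\sigma$, so $\sum_CU^v=a^\circ$.
- $F^v$ comes from the $b$-arrivals after $\sigma$ and their bonuses. Thus $F^v\ge M^v-O^v-U^v\ge0$ and $\sum_CF^v\le e^Lb^\circ$.

The credits in the two runs are
$$Q^v=\bar qO^v+F^v,\qquad Q'^v=q_0O_0^v+F_0^v+F^v.$$
Here $O_0^v$ is the portion of $O^v$ that comes from the mass $M_0$ in the second run, so $0\le O_0^v\le O^v$ and $\sum_CO_0^v=M_0$. The term $F_0^v\ge0$ comes from the arrivals counted in $\beta$ and their bonuses, so $\sum_CF_0^v\le G_{j-1}\beta$.

*First inequality.* Agents with $U^v>M^v/2$ contribute at most $2a^\circ$ in total. Every other agent has $q^v\ge\min\{\bar q,1\}/2$. If $\bar q\ge1$, those agents have $p^v=1$ and contribute nothing.

If $\bar q<1$, then (10) gives $(q_0-\bar q)M_0=\bar q(\alpha+\beta)-G_j\beta\le\bar q\alpha$. Therefore
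$$\sum_C(Q'^v-Q^v)_+\le(q_0-\bar q)_+M_0+G_{j-1}\beta\le\bar q\alpha+G_{j-1}\beta.$$
By (8), $\varphi$ has slope at most $2/(L\max\{\bar q,\delta\})$ on $[\bar q/2,\infty)$. Those agents thus contribute at most $2Y$.

*Second inequality.* If $\bar q\le\delta/2$, then $p^v>0$ requires $F^v>\delta M^v/2$. Such agents have total mass at most $2e^Lb^\circ/\delta=2e^{3L}b^\circ$.

If $\bar q>\delta/2$, use $Q^v-Q'^v\le\bar q(O^v-O_0^v)+(\bar q-q_0)_+O_0^v$. By (10),
$$\sum_C(Q^v-Q'^v)_+\le\max\{\bar q(\alpha+\beta),\,G_j\beta\}\le e^L(\alpha+\beta).$$
Since $\varphi$ is $(1/\delta)$-Lipschitz, the sum in the lemma is at most $Z$. ∎

### B.3 Completing the Proof

The *ideal* trajectory is that of the run of $\Pi$. The *real* trajectory takes its value at each time $s$ from the run of $\Pi[s]$. HiPool rounds the real trajectory.

**The ideal trajectory.** Apply (9), Lemma B.3, and Lemma B.4 with $s=\sigma$. They give $H_b+\mathrm{Down}\le10\varepsilon A$ and $H_a+\mathrm{Up}=O(Ke^{6L})B$. By (7),
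$$J^{\rm ideal}\le\min\{(1+20\varepsilon)A,\ O(Ke^{6L})B\}.\tag{11}$$

**Comparison at one time.** Call $(\sigma,j)$ *pending* at time $s$ if $s-\tau_j<\sigma\le s$. The expected number of pending syncs is at most $\sum_j\nu_j\tau_j=\eta/2$. So with probability at least $\frac12$ none is pending. This event is independent of $\Pi[s]$, and on it $\Pi[s]$ equals $\Pi_{\le s}$, the set of syncs up to time $s$. For every nonnegative measurable $h$ it follows that
$$\mathbb E\,h(\Pi[s])\le2\,\mathbb E\,h(\Pi_{\le s}).\tag{12}$$
In particular, the real trajectory has $\mathbb EH_b\le2A/L$ and $\mathbb EH_a\le2e^{3L}B$.

**Disagreement between neighbors.** We have $\nu_j\le1$ and $\sum_{i\ge2}\nu_i\le1$. Independently of the past, the highest level of a sync in $(t,t+1)$ is $j$ with probability
$$(1-e^{-\nu_j})\,e^{-\sum_{i>j}\nu_i}\ge\frac{\nu_j}{2e}.$$
On that event each level-$j$ cluster reaches a common probability during the interval. The ideal trajectory then adds at least $S_j^{\rm ideal}(t)$ to $\mathrm{Up}+\mathrm{Down}$ there. These events are disjoint for different $j$. Together with (12), this gives
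$$\mathbb E\sum_{t\le T}\sum_j\nu_jS_j^{\rm real}(t)\le4e\,\mathbb EJ^{\rm ideal}.\tag{13}$$

**Movement of the real trajectory.** It jumps only at arrivals and at the times $\sigma+\tau_j$ for $(\sigma,j)\in\Pi$. Almost surely these times are distinct. Arrivals obey (9).

At time $s=\sigma+\tau_j$, the schedule $\Pi[s]$ gains $(\sigma,j)$. It contains no later sync of level at least $j$, because delays increase with the level. So Lemma B.4 bounds this jump.

For a schedule $\Pi'$, let $Y_j(\sigma,\Pi')$ be the sum of $Y$ over $\mathcal P_j$ when a level-$j$ sync at $\sigma$ follows the syncs of $\Pi'$ before $\sigma$. The Mecke equation [17, Chapter 4] states that, for measurable $g\ge0$,
$$\mathbb E\sum_{(\sigma,j)\in\Pi}g\big(\sigma,j,\Pi\setminus\{(\sigma,j)\}\big)=\sum_j\nu_j\int\mathbb E\,g(\sigma,j,\Pi)\,d\sigma.$$
Restrict to $\sigma\le T+2$. Apply this identity, then (12), then the identity again, and finally Lemma B.3:
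$$\mathbb E\sum_{(\sigma,j)\in\Pi}Y_j(\sigma,\Pi[\sigma+\tau_j])\le2\sum_j\nu_j\int\mathbb E\,Y_j(\sigma,\Pi)\,d\sigma=2\,\mathbb E\sum_{(\sigma,j)\in\Pi}Y_j(\sigma,\Pi)\le8\varepsilon A.$$
In the same way, the $Z$-terms have expected sum at most $6Ke^{6L}B$.

An arrival is counted in $a^\circ$ or $b^\circ$ at most once for each sync pending at its time. The expected sums of these terms are therefore at most $\eta A/2$ and $\eta B/2$. For the real trajectory we conclude that
$$\mathbb E\,\mathrm{Down}\le(1/L+16\varepsilon+\eta)A,\qquad\mathbb E\,\mathrm{Up}\le(e^{2L}+6Ke^{6L}+e^{3L})B.$$
By (7),
$$\mathbb EJ^{\rm real}\le\min\{(1+40\varepsilon)A,\ O(Ke^{6L})B\}.\tag{14}$$

Substitute (11), (13) and (14) into (6). Since $\eta\le\min\{1,\varepsilon\}$, every choice of the partitions gives
$$\mathbb E[cost]\le\min\{(1+O(\varepsilon))A,\ O(Ke^{6L})B\}.$$
Average over the partitions using Lemma B.1, and note that $L\le1+K/\varepsilon$. This proves Theorem 5.1. ∎
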